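# The Optimal Inventory Allocation in K-Chains Can Flip Any Number of Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simchi-Levi, Wang and Wei observed that as a K-chain becomes more flexible, the optimal inventory "flips" from products with high demand variability to products with low demand variability. We ask whether it stays flipped. We use their stochastic model, with independent plant failures, two alternating product classes, and an expected shortage of at most \(\varepsilon\) per product. Demands are independent, bounded, symmetric and log-concave. An exactly solved instance flips at \(K=2\) and flips back at \(K=3\). When \(\varepsilon\to0\) and the number of products grows faster than \(\ln(1/\varepsilon)\), we determine the limiting optimal allocation for every finite limit of \(K/\ln(1/\varepsilon)\). In this regime the first flip has a sharp threshold. If demand variability is small enough, it is followed by as many further flips as one likes, each with nearly the inventory gap of a dedicated system. Ignoring the first flip costs a constant amount of inventory per product, whereas the cost per product of ignoring the later flips vanishes.

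**Keywords:** process flexibility, inventory, supply disruption, flipping effect, random walks

## 1 Introduction

A manufacturer that holds inventory against plant failures must decide which products should carry it. At a high service level, the textbook rule favors products with volatile demand. Simchi-Levi, Wang and Wei (2015, 2018), henceforth SWW, found that process flexibility can overturn this rule. They computed optimal inventories for K-chains, in which each plant makes \(K\) consecutive products. For small \(K\) the volatile products received more inventory, and for large \(K\) the stable products did. They named this the *flipping effect*, and explained it by noting that flexible capacity is best saved for volatile demand.

This explanation suggests a one-way change, which further flexibility should only reinforce. We examine it through two questions: (i) how much flexibility does the flip take, and (ii) once the allocation has flipped, does it stay flipped?

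### 1.1 Two Forces Behind the Allocation

*Unused inventory.* Call the lowest possible demand of a product its *floor*. Inventory above the floor may go unused while other products are short. Volatile products have lower floors, so at moderate inventory levels this force favors stable products. However, flexibility also reduces the inventory required. Once all stock fits below the floors, the force disappears.

*Ends of bottlenecks.* Shortages in a chain occur on runs of consecutive products. If the two classes alternate and no inventory goes unused, a transfer of stock between the classes cancels inside each run. Only the products at its two ends matter. This second force is weaker, and it can favor either class.

### 1.2 Overview and Summary of Results

All results concern the stochastic two-class model of §2.

**An Exact Example.** In §3, we solve an instance whose allocation favors volatile products at \(K=1\), stable products at \(K=2\), and volatile products again at \(K=3\). It works for every even number \(N\ge4\) of products.

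**The Limiting Allocation.** In §4.1 and §4.2, we let \(\varepsilon\to0\) and \(N/\ln(1/\varepsilon)\to\infty\), with \(K/\ln(1/\varepsilon)\to\kappa\). We find the limit of the optimal allocation for every finite \(\kappa\). It solves a two-variable convex program. When that program has many solutions, a ratio of random walk probabilities selects one.

**The First Two Flips.** In §4.3, we show that in this regime the first flip occurs at a sharp threshold \(\kappa_1\). It lasts at least until the point \(\kappa_2\), possibly infinite, at which average inventory reaches the lower floor. If disruptions are rare enough and the two demand half-ranges sum to less than mean demand, the allocation flips back exactly at \(\kappa_2\). In §5, we prove the same for both sets of distributions in SWW's balanced stochastic experiment.

**Any Number of Flips.** In the same regime, let demand variability be small. The allocation then flips as average inventory passes any prescribed rational number with an odd denominator, provided that it lies between the failure probability and mean demand (Proposition 6). Hence the number of flips has no upper bound, even for uniform demands.

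### 1.3 Related Literature

SWW is the closest work, and our section references are to its 2015 version. That version reports the flipping effect numerically, in a worst-case model (§4.3) and a stochastic model (§5.3 and §5.4). We know of no earlier result that locates the flip in the stochastic model or shows that it can recur.

Chaining goes back to Jordan and Graves (1995). Chou et al. (2010) analyze the long chain through a random walk, and Wang and Zhang (2015) give distribution-free bounds for K-chains. Chen et al. (2015) show that degree of order \(\ln(1/\varepsilon)\) is necessary and sufficient for sparse designs to come within \(\varepsilon\) of full flexibility. Li et al. (2026) find the sharp constant, which comes from isolated nodes. Our constant \(\kappa_0\) has the same origin. Rujeerapaiboon et al. (2023) study the long chain under disruptions. These papers evaluate designs, whereas we rank the inventories of different products.

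Our tools have several sources. Exponential tilting and Cramér–Lundberg estimates are classical (Asmussen 2003), and Glasserman (1997) uses them to set safety stocks under limited capacity. The constraint in our convex program is of the effective bandwidth type (Kelly 1996). Factoring the probability of a rare high-scoring segment into an exponential term and boundary terms is an idea from the study of maximal segmental sums (Iglehart 1972, Karlin and Dembo 1992). We prove the versions needed here.

## 2 Model

There are \(N\) plants and \(N\) products, indexed modulo an even number \(N\). In the K-chain, \(1\le K\le N\), plant \(j\) makes products \(j,\dots,j+K-1\). Its capacity \(C_j\) is 0 with probability \(p\) and 1 otherwise.

Odd products form the high variability class \(H\), and even products form the low variability class \(L\). Demand is \(D_j=1+\sigma_jZ_j\), with \(\sigma_H=\alpha\) and \(\sigma_L=\beta\). A subscript \(i\in\{H,L\}\) refers to a generic product of that class. The following assumption holds throughout.

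**Assumption 1.** We have \(0<\beta<\alpha<1\) and \(0<p\le1/2\). The \(Z_j\) are copies of a variable \(Z\) whose density is symmetric, log-concave, and positive exactly on \((-1,1)\). All demands and capacities are independent.

Uniform and symmetrically truncated normal demands qualify. The floors are \(f_H=1-\alpha\) and \(f_L=1-\beta\).

### 2.1 Shortage Function

Let \(s_j\) be the inventory of product \(j\), and let \(P(A)\) be the set of plants that make some product in \(A\). By Lemma 2 of SWW, the shortage under an optimal production schedule is
\[
\Pi=\max_{A}\Big\{\sum_{j\in A}(D_j-s_j)-\sum_{k\in P(A)}C_k\Big\},\tag{1}
\]
where \(A\) ranges over all sets of products. The maximum is unchanged if \(D_j-s_j\) is replaced by the residual demand \(Y_j=(D_j-s_j)^+\).

An *arc* \([a,b]\) is a nonempty set of at most \(N-K\) consecutive products. Its *deficit* is
\[
V(a,b)=\sum_{j=a}^bY_j-\sum_{k=a-K+1}^bC_k .
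\]
We call the arc *positive* if \(V(a,b)>0\).

### 2.2 Stochastic Model for Inventory Decision

Problem-SM of SWW minimizes \(\sum_js_j\) over nonnegative inventories, subject to \(\mathbb E\Pi\le\varepsilon N\). By convexity and symmetry, averaging a solution within each class preserves optimality. We therefore work with pairs \(s=(s_H,s_L)\), and our conclusions apply to the class averages of every optimal solution. Write \(\bar s=(s_H+s_L)/2\) and \(\pi_K(s)=\mathbb E\Pi/N\). The problem becomes
\[
\textbf{Problem-SM:}\qquad\min\ \bar s\quad\text{s.t.}\quad\pi_K(s)\le\varepsilon,\quad s\ge0 .
\]
The function \(\pi_K(s)\) is convex in \(s\), and nonincreasing in \(s\) and \(K\). Optimal pairs exist and satisfy \(s_i\le1+\sigma_i\).

**Definition 1.** A pair is *classical* if \(s_H>s_L\), and *flipped* if \(s_H<s_L\).

**Definition 2.** Fix \(p,\alpha,\beta\) and the law of \(Z\). A *high-service sequence with index* \(\kappa\in[0,\infty]\) is a sequence of triples \((\varepsilon,N,K)\) with
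\[
\varepsilon\to0,\qquad N/\ln(1/\varepsilon)\to\infty,\qquad K/\ln(1/\varepsilon)\to\kappa .
\]

All proofs are in Appendix A.

## 3 An Exact Example

**Proposition 1.** *Let \(K<N\) and \(\alpha\le1/(2K)\).*

*(a) If \(\varepsilon=p^K\frac{\alpha+\beta}2\), the unique optimal pair is \((1-\alpha,\,1-\beta)\).*

*(b) If \(K\) is odd and \(\varepsilon=p^K\big(\frac1K-\frac{\alpha+\beta}2\big)\), the unique optimal pair is \(\big(1-\frac1K+\alpha,\ 1-\frac1K+\beta\big)\).*

**Example.** Take uniform demands with \(\alpha=1/22\) and \(\beta=1/66\). Let \(p=0.1\) and \(\varepsilon=1/3300\), and let \(N\ge4\) be any even number. Part (a) applies at \(K=2\), and part (b) applies at \(K=3\). The case \(K=1\) is a newsvendor calculation, given in Appendix A.1.

Table 1: An Allocation That Flips and Flips Back

| Design | \(s_H\) | \(s_L\) | Ranking |
|---|---|---|---|
| Dedicated | 1.0167 | 1.0056 | classical |
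| 2-chain | \(63/66\) | \(65/66\) | flipped |
| 3-chain | \(47/66\) | \(45/66\) | classical |

Each design contains the previous one, and the distributions and service level never change. Thus adding links can undo the flip.

## 4 Analysis for K-Chain Designs

### 4.1 Total Inventory at High Service Levels

For \(\eta\ge0\), define
\[
\gamma(\eta)=-\ln\big(p+(1-p)e^{-\eta}\big),\qquad
\Lambda(s,\eta)=\ln\mathbb Ee^{\eta Y_H}+\ln\mathbb Ee^{\eta Y_L}-2\gamma(\eta).
\]
The function \(\gamma\) increases from 0 to \(\ln(1/p)\). The function \(\Lambda(s,\cdot)\) is strictly convex and vanishes at 0.

**Lemma 1.** *Fix \(s\ge0\) and \(\eta>0\).*

*(a) If \(\Lambda(s,\eta)<0\), there are \(c,c'>0\) such that \(\pi_K(s)\le c\,(e^{-K\gamma(\eta)}+e^{-c'N})\) for all \(K\le N\).*

*(b) If \(\Lambda(s,\eta)>0\), then \(\pi_K(s)\ge e^{-K\gamma(\eta)-o(K)}\) as \(K\to\infty\) and \(N/K\to\infty\).*

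Let \(\kappa_0=1/\ln(1/p)\). For \(\kappa\in(\kappa_0,\infty]\), define \(\eta_\kappa\) by \(\gamma(\eta_\kappa)=1/\kappa\). Put \(\lambda=\Lambda/\eta\), extended continuously by \(\lambda(s,0)=\mathbb EY_H+\mathbb EY_L-2(1-p)\). Lemma 1 leads to an exponential moment (EM) model:
\[
\textbf{Problem-EM}(\eta)\textbf{:}\qquad v(\eta)=\min\ \bar s\quad\text{s.t.}\quad\lambda(s,\eta)\le0,\quad s\ge0 .
\]
This is the problem of a fully flexible firm that values residual demands and capacities by their certainty equivalents, with risk aversion \(\eta\). More flexibility corresponds to less risk aversion.

Let \(\psi(x)=\mathbb Ee^{xZ}\) and
\[
h(\eta)=1+\frac{\ln\psi(\alpha\eta)+\ln\psi(\beta\eta)-2\gamma(\eta)}{2\eta}.
\]
This function is continuous and strictly increasing, from \(h(0)=p\) to \(1+(\alpha+\beta)/2\). Since \(Y_i\ge D_i-s_i\),
\[
\lambda(s,\eta)\ge2\big(h(\eta)-\bar s\big),\quad\text{with equality if and only if }s_H\le f_H\text{ and }s_L\le f_L.\tag{2}
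\]

**Lemma 2.** *The value \(v(\eta)\) is continuous and strictly increasing, and tends to \(1+(\alpha+\beta)/2\) as \(\eta\to\infty\). If \(2v(\eta)\ge f_H+f_L\), Problem-EM\((\eta)\) has a unique solution. If \(2v(\eta)\le f_H+f_L\), then \(v(\eta)=h(\eta)\), and the solutions are all pairs with this average and \(0\le s_i\le f_i\).*

**Proposition 2.** *Consider a high-service sequence with index \(\kappa\). If \(\kappa\le\kappa_0\), the optimal pairs converge to \((1+\alpha,1+\beta)\). If \(\kappa>\kappa_0\), every limit point of feasible pairs is feasible for Problem-EM\((\eta_\kappa)\), and every limit point of optimal pairs solves it.*

### 4.2 Inventory Placement Below the Floors

When inventory fits below the floors, Problem-EM does not say how to divide it. Consider the region
\[
\mathcal D=\{s:\ 0\le s_i\le f_i,\ \bar s>p\}.
\]
For \(s\in\mathcal D\), let \(\eta>0\) solve \(h(\eta)=\bar s\), so that \(\Lambda(s,\eta)=0\). Put \(X_j=D_j-s_j-C_j\). Let \(\widetilde{\mathbb P}\) be the tilted law, under which the \(X_j\) remain independent and their densities are reweighted in proportion to \(e^{\eta x}\).

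Let \(S^i_n\) be the sum of \(n\) consecutive \(X_j\), starting with class \(i\). This walk drifts down under \(\mathbb P\) and up under \(\widetilde{\mathbb P}\). Define
\[
q_i=\mathbb P(S^i_n<0\ \ \forall n\ge1),\qquad
\tilde q_i=\widetilde{\mathbb P}(S^i_n>0\ \ \forall n\ge1),
\]
\[
w=\mathbb Ee^{\eta X_H}=\frac1{\mathbb Ee^{\eta X_L}}=e^{-\eta(s_H-s_L)/2}\sqrt{\frac{\psi(\alpha\eta)}{\psi(\beta\eta)}},
\qquad
\Theta(s)=w\,\frac{\tilde q_H\,q_L}{\tilde q_L\,q_H}.
\]

**Lemma 3.** *On \(\mathcal D\), the function \(\Theta\) is positive, finite and continuous. Moreover, \(\Theta(v+t,v-t)\) is strictly decreasing in \(t\).*

For \(s\in\mathcal D\), the maximizer \(A^*\) in (1) is almost surely unique, because demands have densities. Since \(D_j-s_j>0\), it contains every product whose plants all lie in \(P(A^*)\). Thus \(A^*\) is either the whole cycle or a possibly empty union of positive arcs, one for each maximal run of plants in \(P(A^*)\). We call these arcs *bottlenecks*. Let \(\rho_i\) be the probability that a given product of class \(i\) is the right end of a bottleneck.

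**Lemma 4.** *For \(s\in\mathcal D\),*
\[
\frac d{dt}\pi_K(s_H+t,s_L-t)\Big|_{t=0}=-\frac{\rho_H-\rho_L}2.\tag{3}
\]
*If \(K\to\infty\), \(N/K\to\infty\), and \(s\) converges within \(\mathcal D\) to \(s^\circ\in\mathcal D\), then \(\rho_H/\rho_L\to\Theta(s^\circ)\).*

For \(p<v<(f_H+f_L)/2\), the values \(t\) with \((v+t,v-t)\in\mathcal D\) form a closed interval \(J_v\) of positive length. Let \(t^*(v)\) be the point of \(J_v\) at which \(\Theta(v+t,v-t)=1\). If there is none, take the right endpoint when \(\Theta>1\) throughout, and the left endpoint otherwise.

**Proposition 3.** *Along a high-service sequence with finite index \(\kappa\), the optimal pairs converge to the following limit \(s^*(\kappa)\).*

*(a) If \(\kappa\le\kappa_0\), it is \((1+\alpha,1+\beta)\).*

*(b) If \(\kappa>\kappa_0\) and \(2v(\eta_\kappa)\ge f_H+f_L\), it is the solution of Problem-EM\((\eta_\kappa)\).*

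*(c) Otherwise it is \((v+t^*(v),\,v-t^*(v))\), where \(v=h(\eta_\kappa)\).*

### 4.3 Inventory Allocation Strategy

We now follow \(s^*(\kappa)\) as flexibility grows. If \(p<1-\alpha\), define \(\eta_2\) by \(h(\eta_2)=1-\alpha\), and put \(\kappa_2=1/\gamma(\eta_2)\). At this index, average inventory reaches the lower floor. If \(p\ge1-\alpha\), put \(\eta_2=0\) and \(\kappa_2=\infty\).

The first flip is governed by
\[
u_i(x,\eta)=\frac{\mathbb P(D_i\le x)}{\mathbb Ee^{\eta(D_i-x)^+}},
\]
the tilted probability that the last unit of a stock \(x\) goes unused.

**Proposition 4.** *The equation \(u_H(v(\eta),\eta)=u_L(v(\eta),\eta)\) has exactly one root \(\eta_1>\eta_2\). Put \(\kappa_1=1/\gamma(\eta_1)\), so that \(\kappa_0<\kappa_1<\kappa_2\). Along a high-service sequence with index \(\kappa\), the following hold.*

*(a) If \(\kappa<\kappa_1\), then \(s^*(\kappa)\) is classical.*

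*(b) If \(\kappa_1<\kappa<\kappa_2\), then \(s^*(\kappa)\) is flipped. Imposing \(s_H\ge s_L\) eventually raises the optimal inventory per product by at least a positive constant.*

*(c) If \(\kappa>\kappa_2\), imposing \(s_H=s_L\) raises the optimal inventory per product by \(o(1)\).*

The next result gives conditions under which the flip ends exactly at \(\kappa_2\).

**Proposition 5.** *Fix the law of \(Z\), and fix \(\alpha,\beta\) with \(\alpha+\beta<1\). For all sufficiently small \(p\), the pair \(s^*(\kappa)\) is classical for \(\kappa_2<\kappa\le\kappa_3\), where \(\kappa_3>\kappa_2\) is defined by \(h(\eta_{\kappa_3})=\beta\).*

Our main result shows that there can be many more changes.

**Proposition 6.** *Fix \(p\), the law of \(Z\), and the ratio \(\beta/\alpha\).*

*(a) Let \(r\in(p,1)\) be a rational number with an odd denominator. As \(\alpha\to0\),*
\[
t^*\Big(r\pm\frac{\alpha+\beta}2\Big)=\pm\frac{\alpha-\beta}2+o(\alpha).
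\]

*(b) Given a positive integer \(m\), fix any sufficiently small \(\alpha\). For all sufficiently small \(\varepsilon\) and all even \(N\ge\ln^2(1/\varepsilon)\), there are \(K_1<\dots<K_{2m}\le N\) such that every optimal pair of the \(K_j\)-chain satisfies*
\[
s_H-s_L\ge0.99(\alpha-\beta)\quad\text{for odd }j,\qquad
s_L-s_H\ge0.99(\alpha-\beta)\quad\text{for even }j.
\]

For comparison, \(\alpha-\beta\) is the entire limiting gap in the dedicated design. During the first flip, the limiting allocation travels from \((1+\alpha,1+\beta)\) to \((1-\alpha,1-\beta)\). Part (a) says that, up to \(o(\alpha)\), it later travels from \((r+\alpha,r+\beta)\) to \((r-\alpha,r-\beta)\).

The intuition is as follows. If \(r=k/n\), the inventory of \(n\) products exactly replaces \(k\) failed plants. Demand noise then decides whether a bottleneck extends across those products. When \(n\) is odd, the extension contains an extra product of one class, so the division of inventory matters. Just above \(r\), the firm protects against the upper tail of demand. Just below \(r\), it responds to the lower tail.

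## 5 Examples with Uniform Demand

The experiment in §5.3 of SWW uses uniform demands, \(p=0.1\), and two choices of \((\alpha,\beta)\). Both flip back in the high-service limit.

**Proposition 7.** *Let \(Z\) be uniform, \(p=0.1\), and \((\alpha,\beta)\in\{(0.6,0.2),(0.3,0.1)\}\). Then \(s^*(\kappa)\) is classical on a nonempty open interval with left endpoint \(\kappa_2\).*

Table 2: Thresholds for Uniform Demand with \(p=0.1\)

| \((\alpha,\beta)\) | \(\kappa_0\) | \(\kappa_2\) | \(\Theta(f_H,f_H)\) |
|---|---|---|---|
| \((0.6,0.2)\) | 0.434 | between 0.546 and 0.559 | \(>1.06\) |
| \((0.3,0.1)\) | 0.434 | between 0.436 and 0.437 | \(>1.03\) |

Since \(\kappa_0<\kappa_1<\kappa_2\), the first flipped interval is narrow in both cases.

SWW take \(N=10\) and \(\varepsilon=0.02\), which our limit results do not cover. At \(K=10\), however, a direct argument applies. Total demand minus total capacity has mean 1 and variance below 1.6. The inequality \((x-3)^+\le x^2/12\) shows that the pair \((0.4,0.4)\) has expected shortage below \(0.2\). The optimal average therefore lies strictly between 0 and the lower floor. Under full flexibility, all pairs below the floors with the same total perform identically, and no other pair with that total does better. So these two fully flexible instances have both classical and flipped optimal solutions.

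## 6 Conclusion

In the stochastic two-class model, the ranking of inventories is not monotone in flexibility. At high service levels in large systems, the first flip has a sharp threshold and saves a constant amount of inventory per product. Once average inventory is below both floors, the ranking can change any number of times, although equal stocking becomes asymptotically optimal.

We have not determined the sign of \(\Theta-1\) for all parameters, or the division of inventory below the floors when \(\kappa=\infty\). We also make no claim about the worst-case model of SWW.

## References

Asmussen, S. 2003. *Applied Probability and Queues*, 2nd ed. Springer.

Bagnoli, M., T. Bergstrom. 2005. Log-concave probability and its applications. *Economic Theory* 26(2).

Chen, X., J. Zhang, Y. Zhou. 2015. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research* 63(5).

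Chou, M. C., G. A. Chua, C.-P. Teo, H. Zheng. 2010. Design for process flexibility: Efficiency of the long chain and sparse structure. *Operations Research* 58(1).

Glasserman, P. 1997. Bounds and asymptotics for planning critical safety stocks. *Operations Research* 45(2).

Iglehart, D. L. 1972. Extreme values in the GI/G/1 queue. *Annals of Mathematical Statistics* 43(2).

Jordan, W. C., S. C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* 41(4).

Karlin, S., A. Dembo. 1992. Limit distributions of maximal segmental score among Markov-dependent partial sums. *Advances in Applied Probability* 24(1).

Kelly, F. P. 1996. Notes on effective bandwidths. *Stochastic Networks: Theory and Applications*. Oxford University Press.

Li, W., X. Niu, Y. Wei, J. Xu. 2026. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

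Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30(3).

Rujeerapaiboon, N., Y. Zhong, D. Zhu. 2023. Resilience of long chain under disruption. *European Journal of Operational Research* 309(2).

Simchi-Levi, D., H. Wang, Y. Wei. 2015, 2018. Increasing supply chain robustness through process flexibility and inventory. Working paper, January 1, 2015. Published in *Production and Operations Management* 27(8) 1476–1491.

Wang, X., J. Zhang. 2015. Process flexibility: A distribution-free bound on the performance of k-chain. *Operations Research* 63(3).

## Appendix

## A Theoretical Proofs

The positive constants \(c,c'\) may change from line to line, but never depend on \(K\) or \(N\). We use two published facts about a log-concave density on the line. Its distribution function is log-concave (Bagnoli and Bergstrom 2005). Its supremum is at most the reciprocal of its standard deviation (Lovász and Vempala 2007).

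### A.1 Proof of Proposition 1

A product whose \(K\) plants have all failed loses its residual demand. Hence
\[
\pi_K(s)\ge p^K\,\frac{\mathbb EY_H+\mathbb EY_L}2\ge p^K(1-\bar s).\tag{4}
\]
The first inequality is tight if \(Y_j\le1/K\) always, since each working plant can give \(1/K\) to each of its products. The second is tight exactly when \(s_i\le f_i\) for both classes.

Both stated pairs have \(D_j-s_j\in[0,1/K]\) and \(p^K(1-\bar s)=\varepsilon\), so they are optimal. Any other optimal pair has the same total and makes both inequalities tight. In (a), the total is \(f_H+f_L\), which gives uniqueness.

In (b), another pair with the same total lowers one class by some \(d>0\) and raises the other by \(d\). Since \(K\) is odd, some plant's products begin and end in the lowered class. Their total residual demand has essential supremum \(1+d\). With positive probability this total exceeds 1 and that plant is the only one working. The first inequality in (4) is then strict, so the pair is not optimal. \(\square\)

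For the first row of Table 1, minimize \(\bar s\) subject to the middle expression in (4) being at most \(\varepsilon\). The unique solution has a common fractile, \(s_i=1+\sigma_iz\), where \(p\frac{\alpha+\beta}2\frac{(1-z)^2}4=\varepsilon\). Thus \(z=1-\sqrt{0.4}\). At this pair the first inequality in (4) is tight, so it solves Problem-SM.

### A.2 Proof of Lemma 1

For an arc of even length \(n\), independence gives
\[
\mathbb Ee^{\theta V}=\exp\big(-(K-1)\gamma(\theta)+n\Lambda(s,\theta)/2\big).\tag{5}
\]
For odd \(n\), this holds up to a bounded factor. The deficit of the whole cycle, \(V_{\rm all}=\sum_j(Y_j-C_j)\), satisfies \(\mathbb Ee^{\theta V_{\rm all}}=e^{N\Lambda(s,\theta)/2}\).

(a) If \(P(A)\) contains every plant, the value of \(A\) in (1) is at most \(V_{\rm all}\). Otherwise, split \(P(A)\) into maximal runs. Each run is the plant set of an arc, and these arcs cover \(A\). Thus
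\[
\Pi\le V_{\rm all}^++\sum_{\text{arcs}}V(a,b)^+ .
\]
There are \(N\) arcs of each length. Apply \(x^+\le e^{\eta x}/\eta\) and (5), and sum the geometric series.

(b) Convexity gives \(\partial_\eta\Lambda(s,\eta)>0\). Tilt the variables of an arc of even length \(n\) by \(e^{\eta V}\). The tilted mean of \(V\) is
\[
\frac n2\,\partial_\eta\Lambda(s,\eta)-(K-1)\gamma'(\eta).
\]
Choose \(n=O(K)\) so that this mean is \(K^{2/3}+O(1)\). The tilted variance is \(O(K)\), so the event \(1<V<2K^{2/3}\) eventually has tilted probability at least \(1/2\). Undoing the tilt and using (5),
\[
\mathbb P(V>1)\ge\tfrac12\exp\big(-K\gamma(\eta)-2\eta K^{2/3}\big).
\]
The cycle contains \(\lfloor N/(n+K)\rfloor\) such arcs with disjoint plant sets, and \(\Pi\) is at least the sum of their positive deficits. This proves (b). \(\square\)

### A.3 Proof of Lemma 2

Differentiation gives \(\partial\lambda/\partial s_i=u_i(s_i,\eta)-1\). The function \(u_i(\cdot,\eta)\) is continuous, equals 0 up to \(f_i\), and increases strictly to 1 on \([f_i,1+\sigma_i]\). Thus \(\lambda\) is convex in \(s\). It is jointly continuous, and strictly increasing in \(\eta\) by strict convexity of \(\Lambda\).

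The origin is infeasible, since \(\lambda(0,\eta)\ge2p\). Hence the constraint binds at every solution, and \(v\) is strictly increasing. Solutions lie in the compact box \(0\le s_i\le1+\sigma_i\), so \(v\) is lower semicontinuous. The top corner of the box is strictly feasible. Moving a solution slightly toward it gives a pair that is feasible for all nearby \(\eta\), so \(v\) is also upper semicontinuous.

Feasibility implies \(\mathbb Ee^{\eta Y_i}\le p^{-2}\). Within the box, this forces \(s_i\to1+\sigma_i\) as \(\eta\to\infty\).

Because the constraint binds, the solutions are exactly the minimizers of \(\lambda\) on the segment \(\{s\ge0:\bar s=v(\eta)\}\). If \(2v\le f_H+f_L\), they are identified by (2). Otherwise, note that as a common value \(u_H=u_L\) runs through \((0,1)\), the total \(s_H+s_L\) increases strictly from \(f_H+f_L\) to \(2+\alpha+\beta\). So the segment has exactly one stationary point, which is its unique minimizer. \(\square\)

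### A.4 Proof of Proposition 2

Let \(s\) be a limit point of feasible pairs.

Suppose that \(\kappa_0<\kappa<\infty\) and \(\lambda(s,\eta_\kappa)>0\). Choose \(s'\) strictly above \(s\) in both coordinates, and \(\eta'\in(0,\eta_\kappa)\), with \(\Lambda(s',\eta')>0\). Along a subsequence, Lemma 1(b) gives
\[
\varepsilon\ge\pi_K(s')\ge\varepsilon^{\kappa\gamma(\eta')+o(1)}.
\]
This is impossible because \(\kappa\gamma(\eta')<1\). Hence \(\lambda(s,\eta_\kappa)\le0\). For \(\kappa=\infty\), the same conclusion follows from \(2\pi_K\ge\lambda(\cdot,0)\), which holds because \(\Pi\ge V_{\rm all}\).

For \(\kappa\le\kappa_0\), increase \(K\) to \(\max\{K,\lceil\kappa_0\ln(1/\varepsilon)\rceil\}\), which preserves feasibility. The same argument gives \(\lambda(s,\eta)\le0\) for every \(\eta\). Hence \(s_i\ge1+\sigma_i\), proving the first claim.

Finally, let \(\kappa>\kappa_0\) and \(\eta_\kappa<\eta'<\eta''\). Every solution \(s''\) of Problem-EM\((\eta'')\) has \(\Lambda(s'',\eta')<0\). By Lemma 1(a), it is eventually feasible for Problem-SM. Letting \(\eta''\downarrow\eta_\kappa\) shows that the optimal averages have limit superior at most \(v(\eta_\kappa)\). \(\square\)

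### A.5 Proof of Lemma 3

We have \(\Lambda(s,\eta/2)<0\) and \(\mathbb Ee^{\eta S_n^i}\in\{1,w,1/w\}\). Markov's inequality gives
\[
\mathbb P(S^i_n\ge0)+\widetilde{\mathbb P}(S^i_n\le0)\le c\,e^{n\Lambda(s,\eta/2)/2}.\tag{6}
\]
So \(q_i\) and \(\tilde q_i\) are locally uniform limits of their finite-horizon versions. Those versions are continuous in \(s\), because the steps have densities.

Every step takes either sign with positive probability. The walk can therefore start with an arbitrarily long move in the direction of its drift, and then never return to zero. Hence all four probabilities are positive.

Increasing \(t\) by \(x>0\) leaves \(\eta\) unchanged and multiplies \(w\) by \(e^{-\eta x}\). Under either law, it lowers \(S_n^H\) by \(x\) and raises \(S_n^L\) by \(x\) for odd \(n\), and changes nothing for even \(n\). Thus \(\tilde q_H\) and \(q_L\) do not increase, while \(\tilde q_L\) and \(q_H\) do not decrease. \(\square\)

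### A.6 Proof of Lemma 4

Uniqueness of \(A^*\) and dominated convergence give \(\partial\mathbb E\Pi/\partial s_j=-\mathbb P(j\in A^*)\). Let \(\chi_j\) be \(1\) on class \(H\) and \(-1\) on class \(L\). Its sum over an arc \([a,b]\) is \((\chi_a+\chi_b)/2\), and its sum over the cycle is zero.

Reflect products by \(j\mapsto-j\) and plants by \(k\mapsto-k-K+1\). This preserves the model and exchanges left and right ends. Therefore \(\mathbb E\sum_{j\in A^*}\chi_j=N(\rho_H-\rho_L)/2\), which proves (3).

For the limit, \(\eta\) denotes the root belonging to the current pair \(s\). It converges to a positive number, so all constants below are uniform. Put \(\phi=e^{-(K-1)\gamma(\eta)}\ge p^K\). For an arc of length \(n\), applying (5) at \(\theta=\eta\), \(\eta/2\) and \(2\eta\) gives, respectively,
\[
\mathbb P(V>0)\le c\phi,\qquad
\mathbb P(V>0)\le ce^{-c'n},\qquad
\mathbb P(V>0)=o(\phi)\ \text{ for fixed }n.\tag{7}
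\]

**Step 1: The best arc with a given right end.** Consider the same system indexed by \(\mathbb Z\), with arcs of every finite length. Let \(Q_b=\sup_{a\le b}V(a,b)\). We claim that
\[
\mathbb P(Q_b>0)\ge\phi/c,\qquad
\mathbb P(Q_b>-x)\le c\phi e^{\eta x}\quad\text{for all }x\in\mathbb R,\tag{8}
\]
and that, uniformly for bounded \(x\),
\[
\mathbb P(Q_b>-x)=\big(e^{\eta x}+o(1)\big)\,\mathbb P(Q_b>0).\tag{9}
\]

Write \(Q_b=W-\Gamma\), where
\[
W=\sup_{n\ge1}U_n,\qquad U_n=\sum_{j=b-n+1}^b(Y_j-C_{j-K+1}),\qquad\Gamma=\sum_{k=b-K+2}^bC_k .
\]
The walk \(U\) has the law of \(S^i\), where \(i\) is the class of \(b\), and it is independent of \(\Gamma\). Set \(g(y)=e^{\eta y}\mathbb P(W>y)\). Then
\[
\mathbb P(Q_b>-x)=\phi\,e^{\eta x}\,\mathbb E\,g(\widetilde\Gamma-x),\tag{10}
\]
where \(\widetilde\Gamma\) has the law of \(\Gamma\) tilted by \(e^{-\eta\Gamma}\). It is binomial with \(K-1\) trials and success probability bounded away from zero, so it tends to infinity in probability.

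Under the tilted law, \(U\) crosses any level \(y\ge0\) almost surely, with overshoot at most 2. Changing measure at the crossing time gives \(1/c\le g(y)\le c\). For \(y<0\), we have \(g(y)\le1\). Now (10) proves (8).

If \(y>4n\), the first \(2n\) steps cannot cross \(y\). Since \(\mathbb Ee^{\eta U_{2n}}=1\), it follows that
\[
g(y)=\widetilde{\mathbb E}\,g(y-U_{2n}).
\]
Under the tilt, the demand part of \(U_{2n}\) has a log-concave density with variance at least \(n/c\), and is independent of the capacity part. That density is unimodal and bounded by \(c/\sqrt n\). Shifting it by \(x\) therefore changes it by at most \(c|x|/\sqrt n\) in \(L^1\). Consequently,
\[
|g(y-x)-g(y)|\le c|x|/\sqrt n\qquad\text{for }y>4n+|x|.
\]
Use this in (10), letting first \(K\to\infty\) and then \(n\to\infty\). This proves (9).

Also, \(Q_b=\max\{Q_{b-1}+X_b,\,V(b,b)\}\), with \(X_b\) independent of \(Q_{b-1}\). For \(b\) in class \(H\), equations (7)–(9) give
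\[
\mathbb P(Q_b>0)/\mathbb P(Q_{b-1}>0)=w+o(1).\tag{11}
\]

**Step 2: Localizing the bottleneck.** Fix \(b\) and a large integer \(M\). Let \(\Omega\) be the set of products within distance \((2M+1)K\) of \(b\). Since \(N/K\to\infty\), we can couple the cycle and the line so that they agree on every arc of length at most \(MK\) that meets \(\Omega\).

Let \(\mathcal G\) be the event that \(V_{\rm all}\le0\) on the cycle and that, in both systems:

- every positive arc meeting \(\Omega\) has length at most \(MK\);
- any two positive arcs meeting \(\Omega\) share a plant.

Arcs with disjoint plant sets have independent deficits. By (7), for a sufficiently large constant \(M\),
\[
\mathbb P(\mathcal G^c)\le e^{-c'N}+c\sum_{n>MK}(n+|\Omega|)e^{-c'n}+O(K^4\phi^2)=o(\phi).
\]

Let \(E\) be the event that the largest deficit among arcs meeting \(\Omega\) is positive and is attained by an arc ending at \(b\). We claim that on \(\mathcal G\), almost surely, \(E\) occurs exactly when \(b\) is the right end of a bottleneck.

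In either case some positive arc ends at \(b\). On \(\mathcal G\), every positive arc meeting \(\Omega\) is then contained in \(\Omega\). Also, \(A^*\) is not the whole cycle, and at most one bottleneck meets \(\Omega\). Let \(I\) be the arc of largest deficit meeting \(\Omega\). Remove from \(A^*\) the bottleneck meeting \(\Omega\), if there is one, and add \(I\). The value in (1) does not decrease, because \(I\) is disjoint from the remaining bottlenecks and sharing plants can only raise the value. By uniqueness, \(I\) is the bottleneck meeting \(\Omega\). This proves the claim.

**Step 3: Isolating the right end.** We now work on the line. Put
\[
B_k=X_b+\dots+X_{b-k+1},\qquad F_k=X_{b+1}+\dots+X_{b+k}.
\]
For a fixed even \(m\), define
\[
E_m=\{Q_{b-m}+B_m>0\}\cap\{B_k>0\text{ and }F_k<0\text{ for }1\le k\le m\}.
\]
If \(E\) occurs and its best arc is longer than \(m\), then \(E_m\) occurs almost surely. So \(\mathbb P(E\setminus E_m)=o(\phi)\) by (7).

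On \(\mathcal G\cap(E_m\setminus E)\), let \([a,b]\) attain \(Q_b>0\). Some arc \([a',b']\) with \(b'\ne b\) has a larger deficit and shares a plant with \([a,b]\). We use the following observation. If two disjoint arcs share a plant, the smallest arc containing both has deficit at least the sum of their deficits.

*Case \(b'<b\).* Put \(k=b-b'\). Then \(B_k=V(a',b)-V(a',b')<0\), so \(k>m\). We must have \(a\le b'\), since otherwise the observation gives \(V(a',b)>Q_b\). Hence \(Q_{b-k}+B_k>0\). By independence and (8), this case has probability at most
\[
\sum_{k>m}c\phi\,\mathbb E[e^{\eta B_k};B_k<0]\le\sum_{k>m}c\phi\,\mathbb Ee^{\eta B_k/2}\le c\phi e^{-c'm}.
\]

*Case \(b'>b\).* Put \(k=b'-b\). If \(a'\le b\), then \(F_k=V(a',b')-V(a',b)>0\). If \(a'>b\), the observation gives \(F_k=V(a,b')-V(a,b)>0\). In both cases \(k>m\). The forward sums are independent of \(Q_b\), so by (6) and (8) this case also has probability at most \(c\phi e^{-c'm}\).

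For \(b\) in class \(i\), we have shown that
\[
|\rho_i-\mathbb P(E_m)|\le\big(ce^{-c'm}+o(1)\big)\phi .
\]
Since \(m\) is even, \(Q_{b-m}\) has the law of \(Q_b\), and \(\mathbb Ee^{\eta B_m}=1\). Independence and (9) give
\[
\frac{\mathbb P(E_m)}{\mathbb P(Q_b>0)}=\widetilde{\mathbb P}(B_k>0\ \ \forall k\le m)\;\mathbb P(F_k<0\ \ \forall k\le m)+o(1).
\]
Let \(K\to\infty\) and then \(m\to\infty\), using (6) and (8). With \(i'\) denoting the other class,
\[
\rho_i/\mathbb P(Q_b>0)=\tilde q_i\,q_{i'}+o(1).
\]
Together with (11) and Lemma 3, this proves \(\rho_H/\rho_L\to\Theta(s^\circ)\). \(\square\)

### A.7 Proof of Proposition 3

Parts (a) and (b) follow from Proposition 2 and Lemma 2.

In (c), write an optimal pair as \((v_K+t_K,v_K-t_K)\). The same results show that \(v_K\to v\) and that every limit point of \(t_K\) lies in \(J_v\). The pair minimizes \(\pi_K\) among nonnegative pairs with its total, since otherwise the total could be reduced.

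Fix \(t\) in the interior of \(J_v\). Eventually \((v_K+t,v_K-t)\in\mathcal D\). If \(t<t^*(v)\), Lemmas 3 and 4 show that the derivative (3) at this pair is eventually negative. Convexity then gives \(t_K>t\). Likewise, \(t>t^*(v)\) eventually gives \(t_K<t\). Hence \(t_K\to t^*(v)\). \(\square\)

### A.8 Proof of Proposition 4

Let \(\Delta(\eta)=u_H(v(\eta),\eta)-u_L(v(\eta),\eta)\). This is the derivative of \(\lambda((v+t,v-t),\eta)\) at \(t=0\). By convexity, all solutions of Problem-EM\((\eta)\) are flipped if \(\Delta>0\), and all are classical if \(\Delta<0\).

For \(\eta>\eta_2\), we have \(v\ge h(\eta)>f_H\). If \(v\le f_L\), then \(u_H>0=u_L\), so \(\Delta>0\). If \(v\ge1\), the numerator of \(u_H\) is at most that of \(u_L\) and its denominator is strictly larger, so \(\Delta<0\). The latter case holds for large \(\eta\).

We also have \(\Delta>0\) just above \(\eta_2\). This is immediate if \(v(\eta_2)<f_L\). Otherwise \(\eta_2=0\), and \(v(0)<1\) because
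\[
\lambda((1,1),0)=(\alpha+\beta)\mathbb EZ^+-2(1-p)<0 .
\]
Then \(\Delta(0)=\mathbb P(D_H\le v)-\mathbb P(D_L\le v)>0\), and continuity applies.

Thus \(\Delta\) has a zero in \((\eta_2,\infty)\), and every such zero has \(f_L<v<1\). Let \(G\) be the distribution function of \(Z\). For \(f_L<x<1\), put \(z_i=(x-1)/\sigma_i\), so that \(z_H>z_L\). Define
\[
\mu(\theta,z)=\mathbb E[Ze^{\theta Z};Z>z]\big/\mathbb E[e^{\theta Z};Z>z].
\]
Differentiation gives
\[
\partial_x\ln u_i=\frac{G'(z_i)}{\sigma_iG(z_i)}+\eta(1-u_i),\qquad
\partial_\eta\ln u_i=-(1-u_i)\big(1-x+\sigma_i\,\mu(\sigma_i\eta,z_i)\big).
\]
By log-concavity, \(G'/G\) is nonincreasing. The function \(\mu\) is nondecreasing in both arguments, and is positive for \(\theta>0\) because \(\mathbb EZ=0\). Wherever \(u_H=u_L\), both partial derivatives of \(\ln(u_H/u_L)\) are therefore strictly negative.

Since \(v\) is continuous and increasing, \(\Delta\) passes strictly from positive to negative at each zero. So it has exactly one zero. The rankings in (a) and (b) now follow from Proposition 2.

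For the cost claim in (b), suppose that feasible pairs with \(s_H\ge s_L\) had averages tending to \(v(\eta_\kappa)\) along a subsequence. By Proposition 2, a limit point would solve Problem-EM\((\eta_\kappa)\) without being flipped. This is a contradiction.

For (c), take \(\eta_\kappa<\eta''<\eta_2\). The pair \((h(\eta''),h(\eta''))\) solves Problem-EM\((\eta'')\) by (2). As shown in A.4, it is eventually feasible for Problem-SM. Let \(\eta''\downarrow\eta_\kappa\). \(\square\)

### A.9 Proof of Proposition 5

Consider \(s=(v,v)\in\mathcal D\) with \(v\ge\beta\). Here \(w=\sqrt{\psi(\alpha\eta)/\psi(\beta\eta)}\), which increases from 1 to infinity with \(\eta\). Almost surely, the step \(X_L\) is positive exactly when its plant fails. Considering the first step gives
\[
\tilde q_L\le\tilde p:=\frac{pe^\eta}{1-p+pe^\eta},\qquad q_L\ge(1-p)\,q_H .
\]

Under \(\widetilde{\mathbb P}\), the mean of \(e^{-\eta S^L_n}\) is either 1 or \(w\), and dividing by this mean gives a martingale. By the maximal inequality, \(S^L\) ever falls to \(-x\) or below with probability at most \(we^{-\eta x}\). Conditioning on the first step of \(S^H\),
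\[
\tilde q_H\ge\widetilde{\mathbb E}\big(1-we^{-\eta X_H}\big)^+=\frac1w\,\mathbb E\big(w-e^{\eta X_H}\big)^+=:\tau .
\]
The number \(\tau\) is the total variation distance between the original and tilted laws of \((Z,C)\) in an \(H\) step. In particular,
\[
\tau\ge\tilde p-p,\qquad\tau\ge\widetilde{\mathbb P}(Z>0)-\tfrac12 .
\]
We obtain
\[
\Theta(v,v)\ge\frac{q_L}{q_H}\cdot\frac{w\tau}{\tilde p}\ge(1-p)\,\frac{w\tau}{\tilde p}.\tag{12}
\]

Hoeffding's lemma gives \(h(\eta)\le p+\eta\). If \(p\le\beta/2\), then \(\eta\ge\beta/2\), so \(\tau\) has a positive lower bound independent of \(p\) and \(v\). Moreover,
\[
w/\tilde p\ge\max\{w,\ e^{-\eta}/p\},
\]
and the infimum of the right side over \(\eta\) tends to infinity as \(p\to0\).

For small \(p\), we therefore have \(\Theta(v,v)>1\) for all \(v\in[\beta,1-\alpha]\). If \(v<1-\alpha\), then 0 is interior to \(J_v\), so \(t^*(v)>0\) by Lemma 3. Apply Proposition 3(c). \(\square\)

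### A.10 Proof of Proposition 6

(a) Write \(r=k/n\) with \(n\) odd. Fix a sign and a number \(d\ne0\), and consider
\[
s_i=r\pm\sigma_i+\chi_i\,d\alpha,\qquad\chi_H=1,\quad\chi_L=-1.
\]
This pair lies in the interior of \(\mathcal D\) for small \(\alpha\). By Lemma 3, it suffices to show that as \(\alpha\to0\), the value \(\Theta(s)\) has a limit greater than 1 when \(d<0\), and less than 1 when \(d>0\).

The function \(h\) converges uniformly to \(1-\gamma(\eta)/\eta\), which increases strictly from \(p\) to 1. So the root \(\eta\) has a finite positive limit, and \(w\to1\). The tilted laws of the \(Z_j\) converge to the law of \(Z\) in total variation. Also, \(\Lambda(s,\eta/2)\) has a negative limit, so (6) holds uniformly for small \(\alpha\).

Write \(S^i_m=R_m+\alpha T^i_m\), where
\[
R_m=\sum(1-C_j-r),\qquad
T^i_m=\mp\sum\frac{\sigma_j}\alpha(1\mp Z_j)-\chi_i\,d\,\mathbf 1\{m\text{ odd}\},
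\]
and the sums run over the first \(m\) steps. Under \(\mathbb P\), the two processes are independent, and their laws do not depend on \(\alpha\). The law of \(R\) does not depend on \(i\). The sum inside \(T^i_m\) is almost surely positive, and is arbitrarily small with positive probability.

Since \(R_m\in\frac1n\mathbb Z\), on any fixed horizon and for small \(\alpha\), the sign of \(S^i_m\) is that of \(R_m\) unless \(R_m=0\). In that case it is the sign of \(T^i_m\). Using (6) to remove the horizon,
\[
q_i\to q_i^0=\mathbb P\big(\forall m:\ R_m<0,\text{ or }R_m=0\text{ and }T^i_m<0\big),
\]
\[
\tilde q_i\to\tilde q_i^0=\widetilde{\mathbb P}_0\big(\forall m:\ R_m>0,\text{ or }R_m=0\text{ and }T^i_m>0\big).
\]
Here \(\widetilde{\mathbb P}_0\) tilts only the capacities. The walk \(R\) drifts down under \(\mathbb P\) and up under \(\widetilde{\mathbb P}_0\), so all four limits are positive.

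Suppose that \(d<0\). Since \(n\) is odd, the following hold.

- With the upper sign, \(T^L_m<0\) for every \(m\), while \(T^H_n>0\) with positive probability.
- With the lower sign, \(T^H_m>0\) for every \(m\), while \(T^L_n<0\) with positive probability.

In both cases, conditioning on the path of \(R\) gives \(q_L^0\ge q_H^0\) and \(\tilde q_H^0\ge\tilde q_L^0\). The first comparison is strict on paths with \(R_n=0\) and \(R_m<0\) for all other \(m\ge1\). Such paths have positive probability: take \(n-k\) working plants, then \(k\) failed plants, and let the walk stay negative afterwards. Hence \(\lim\Theta>1\).

For \(d>0\), the same argument with the classes exchanged gives \(\lim\Theta<1\). Since \(|d|\) is arbitrary, (a) follows.

(b) Choose rationals \(r_1>\dots>r_m\) in \((p,1)\) with odd denominators. For small \(\alpha\), the levels
\[
r_1+\tfrac{\alpha+\beta}2,\quad r_1-\tfrac{\alpha+\beta}2,\quad\dots,\quad r_m+\tfrac{\alpha+\beta}2,\quad r_m-\tfrac{\alpha+\beta}2
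\]
decrease strictly and lie in \((p,1-\alpha)\). They equal \(h(\eta_\kappa)\) at finite indices \(\kappa^{(1)}<\dots<\kappa^{(2m)}\), all above \(\kappa_2\). By (a), for small \(\alpha\) the limiting gaps \(2t^*\) alternate in sign, starting positive, and exceed \(0.99(\alpha-\beta)\) in absolute value.

Take \(K_j=\lceil\kappa^{(j)}\ln(1/\varepsilon)\rceil\). If the claim failed for arbitrarily small \(\varepsilon\), the failing instances would contain a high-service sequence contradicting Proposition 3. \(\square\)

### A.11 Proof of Proposition 7

By Lemma 3 and Proposition 3, it suffices to show that \(\Theta(f_H,f_H)>1\). We use (12), with \(\psi(x)=\sinh(x)/x\).

*The case \((0.3,0.1)\).* We have \(h(6.5)<0.697\) and \(h(6.6)>0.702\), so \(6.5<\eta_2<6.6\). Thus \(w>1.28\) and \(\tilde p>0.98\). Using \(\tau\ge\tilde p-p\),
\[
\Theta(0.7,0.7)\ge0.9\cdot1.28\cdot(1-0.1/0.98)>1.03 .
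\]

*The case \((0.6,0.2)\).* We have \(h(2.6)<0.393\) and \(h(2.7)>0.406\), so \(2.6<\eta_2<2.7\). Thus \(w>1.18\) and \(\tilde p<0.624\). When its plant works, \(X_H\) is uniform on \([-1,0.2]\), and otherwise it is positive. Its density on \([-1,0]\) is therefore \(0.75\), which gives
\[
w\tau\ge0.75\Big(w-\frac{1-e^{-\eta_2}}{\eta_2}\Big)>0.75\,(1.18-0.357)>0.617 .
\]

Let \(\xi(x)=\mathbb P(S^L_n<x\ \ \forall n\ge1)\), a nondecreasing function. Conditioning on the first step gives \(q_H=0.75\int_0^1\xi\).

For \(q_L\), require the first two plants to work, which has probability \(0.81\). Then \(X_L\le-0.2\), and the first two partial sums are almost surely negative. Moreover, \(-S^L_2\ge0.2-X_H\), which is uniform on \([0,1.2]\). Hence
\[
q_L\ge0.81\int_0^1\xi=1.08\,q_H .
\]
By (12), \(\Theta(0.4,0.4)\ge1.08\cdot0.617/0.624>1.06\). \(\square\)
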